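\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ba}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Removing the resource bound in a reaction diffusion advection population model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of the net benefit $\int_0^T\!\int_\Omega(u-Bm^2)$ over resources $0\le m\le M$, where $u$ solves a logistic reaction diffusion advection equation with no-flux boundary condition, Lipschitz advection and nonzero initial density. In dimensions one and two the bound $M$ is inactive once it is large. In dimensions three and higher the optimal value converges, as $M\to\infty$, to that of a concave problem in which one may also release individuals at the price $4B$ each. If moreover $T>4B$ and the initial density is small, no bounded control attains this limit. For $T>4B$, no advection, and a constant initial density below an explicit threshold, we compute the limit in closed form. In that case the loss caused by the bound in a three-dimensional cube has exact order $M^{-2/7}(\log M)^{4/7}$.
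\end{abstract}

\section{Introduction}
This paper concerns the role of the pointwise bound on the resource $m$ in the optimal control of the population model
\begin{equation}\label{State}
\begin{cases}
u_t-\nabla\cdot[\mu\nabla u-u\vec h]=u(m-u)&\text{in } Q_T=\Omega\times(0,T),\\
\mu\frac{\partial u}{\partial\nu}-u\vec h\cdot\nu=0&\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}
Throughout, $\Omega\subset\R^d$ is a bounded connected Lipschitz domain, $\mu>0$, the field $\vec h$ is Lipschitz on $\overline{Q_T}$, and $u_0\in L^\infty(\Omega)$ is non-negative and not identically zero. For a cost constant $B>0$, put
\begin{equation}\label{Value}
J(m)=\int_{Q_T}(u-Bm^2)\,dxdt,\qquad V_M=\max_{0\le m\le M}J(m),\qquad V_\infty=\lim_{M\to\infty}V_M .
\end{equation}
We write $m_M$ for any maximizer and $u_M$ for its state.

This is the problem of Bao, Li, Liang and Zhao \cite{BLLZ}. They proved that $m_M$ exists, that it is unique for small $T$ and large $B$, and that $m_M=\min\{M,u_Mp/2B\}$. Here the adjoint $p$ of a control $m$ with state $u$ is defined by
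\begin{equation}\label{Adjoint}
-p_t-\mu\Delta p-\vec h\cdot\nabla p=1+(m-2u)p,\qquad \frac{\partial p}{\partial\nu}=0,\qquad p(\cdot,T)=0.
\end{equation}
Their estimates depend on $M$, but their one-dimensional simulations with $M=1,10,20$ give densities of similar shape. The quadratic cost already penalizes large values of $m$, so it is natural to ask: \emph{does the bound $M$ matter once it is large, and if it does, what does it prevent?}

The functional $J$ was studied for steady states by Ding et al.\ \cite{Ding}. Related parabolic problems were treated by Finotti, Lenhart and Phan \cite{FLP} and by Bintz and Lenhart \cite{BL}. When the quadratic cost is replaced by a constraint on $\int m$, optimal resources are bang-bang \cite{MNP,Maz}, so a pointwise bound is always active. Without such a bound, the ratio of steady population to resource has supremum $3$ on an interval \cite{BHL} and is unbounded on balls of dimension at least two \cite{IK}. In contrast, $V_\infty$ is finite in every dimension.

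For quadratic costs, the closest result that we know is due to Casas and Wachsmuth \cite{CW}. For tracking problems in which the control enters a semilinear parabolic equation \emph{additively}, they showed that unconstrained optimal controls exist and are bounded in every dimension. For a multiplicative control in $L^2(Q_T)$, dimension two is known to be critical. This is familiar from the weak noise theory of the stochastic heat equation \cite{LD,MSV}, where for $d>2$ the cheapest potential that produces a high peak lives on the smallest available scale. However, such a peak contains almost no mass. What matters for $J$ is the price of a finite amount of mass in the presence of the logistic term, and we determine this price exactly.

To state the answer, allow the manager also to release individuals at a rate $\sigma\ge0$ and at the price $4B$ each:
\begin{equation}\label{Stock}
u_t-\nabla\cdot[\mu\nabla u-u\vec h]=u(m-u)+\sigma,\qquad
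\widehat J(m,\sigma)=\int_{Q_T}(u-Bm^2-4B\sigma),
\end{equation}
with the initial and boundary conditions of \eqref{State}. Let $\widehat V$ be the supremum of $\widehat J$ over bounded $m,\sigma\ge0$. Define also
\[
g(p)=p\Big(1-\frac p{4B}\Big),\qquad \Lambda(u,S)=\max_{0\le p\le4B}\big[pS+g(p)u^2\big].
\]
The function $\Lambda$ is jointly convex, because $g\ge0$ on $[0,4B]$. Our main results are the following.

\begin{thm}[Dimensions one and two]\label{Thm1}
Let $d\le2$. There is a constant $M_0$ such that $m_M\le M_0$ for every $M$ and every maximizer $m_M$. Hence $V_M=V_\infty$ for $M\ge M_0$. Moreover $V_\infty\le C\|u_0\|_\infty$ when $\|u_0\|_\infty\le1$, with $C$ independent of $u_0$.
\end{thm}

\begin{thm}[The limit problem in higher dimensions]\label{Thm2}
Let $d\ge3$.
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{Relax}
V_\infty=\widehat V=\sup\int_{Q_T}\big[u-\Lambda(u,S)\big].
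\end{equation}
The supremum is over bounded $u\ge0$ and bounded $S$ satisfying $u_t-\nabla\cdot[\mu\nabla u-u\vec h]=S$ with the initial and boundary conditions of \eqref{State}. In particular, $V_\infty$ is a concave function of $u_0\not\equiv0$.
\item[(ii)] A bounded control $m\ge0$ satisfies $J(m)=V_\infty$ if and only if $m=up/2B$ and $p\le4B$ in $Q_T$. If there is no such control, then $V_M<V_\infty$ for all $M$, and $\|m_M\|_\infty\to\infty$.
\item[(iii)] If $T>4B$, then $V_\infty\ge c$ with $c>0$ independent of $u_0\not\equiv0$. If in addition $\|u_0\|_\infty$ is small enough, no bounded control attains $V_\infty$.
\end{enumerate}
\end{thm}

For a homogeneous habitat the limit is explicit. When $T>4B$, let $\beta$ be the positive root of $\tanh\beta=4B\beta/T$. With $\xi=\beta(2t/T-1)$, set
\begin{equation}\label{Explicit}
a_*=\frac{4B\beta^2}{T^2},\quad
\bar u(t)=\frac{2a_*\cosh\beta}{\cosh\beta+\cosh\xi},\quad
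\bar p(t)=2B\Big(1-\frac{\sinh\xi}{\sinh\beta}\Big),\quad
\bar m=\frac{\bar u\bar p}{2B}.
\end{equation}

\begin{thm}[The concentration of the optimal controls]\label{Thm3}
Let $d\ge3$, $\vec h=0$, $T>4B$ and $u_0\equiv a\in(0,a_*)$. Then
\begin{equation}\label{Formula}
V_\infty=|\Omega|\,\big(4Ba+2\log\cosh\beta-a_*T\big).
\end{equation}
As $M\to\infty$, $(u_M,m_M)\to(\bar u,\bar m)$ in $L^2(\Omega\times(\varepsilon,T-\varepsilon))$ for every $\varepsilon>0$, and
\[
m_M^2\,dxdt\ \rightharpoonup\ \bar m^2\,dxdt+4(a_*-a)\,dx\otimes\delta_{\{t=0\}}
\quad\text{as measures on }\overline{Q_T}.
\]
\end{thm}

\begin{thm}[The loss caused by the bound]\label{Thm4}
Under the assumptions of Theorem \ref{Thm3}, let $\Omega$ be a cube in $\R^3$. There are $c,C>0$ such that, for all large $M$,
\[
c\,M^{-2/7}(\log M)^{4/7}\le V_\infty-V_M\le C\,M^{-2/7}(\log M)^{4/7}.
\]
The lower bound holds for every bounded connected Lipschitz domain in $\R^3$.
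\end{thm}

The price $4B$ comes from the identity
\begin{equation}\label{Square}
u(m-u)=\tfrac14m^2-\tfrac14(m-2u)^2 .
\end{equation}
A unit of new population costs at least $4B$, with equality only when $m=2u$. For that choice, with $\mu=1$ and $\vec h=0$, the logistic equation becomes $u_t=\Delta u+u^2$. In $\R^3$ this equation has the self-similar solution of Haraux and Weissler \cite{HW}, which grows out of zero initial mass. An optimizer can therefore start many small colonies at negligible cost and let them produce population at the price $4B$. Each colony is started slightly below the self-similar solution, so that it disperses after producing the desired mass.

The exponent $2/7$ results from a balance. Starting one colony costs about $M^{-1/2}\log M$, so colonies at spacing $\ell$ cost $\ell^{-3}M^{-1/2}\log M$. The uneven density that they leave behind costs $\ell^4$. This is a scaling law in the spirit of Kohn and M\"uller \cite{KM}. Our lower bound assumes nothing about the form of the control. It uses a local smallness argument of the kind introduced in partial regularity theory \cite{CKN}.

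Section 2 contains the preliminary lemmas, including the construction of the colonies. The four theorems are proved in Section 3, and Section 4 gives an example.

\section{Preliminary lemmas}
By a dilation of $x$ we assume $\mu=1$. We write $Lu=\Delta u-\nabla\cdot(u\vec h)$ and $L^*p=\Delta p+\vec h\cdot\nabla p$. Equations in $\Omega$ are understood weakly, with the boundary conditions of \eqref{State} and \eqref{Adjoint}. A \emph{control} is a bounded non-negative function. Balls are denoted by $\Ba(x,r)$.

We use three standard facts.
\begin{enumerate}
\item[(F1)] For bounded $m,\sigma\ge0$, equation \eqref{Stock} has a unique bounded weak solution $u\ge0$, and $u\in C([0,T];L^2(\Omega))$. It dominates every bounded subsolution with smaller initial value. If $u_0\not\equiv0$, it is continuous and positive in $\Omega\times(0,T]$. See \cite{LSU}.
\item[(F2)] The evolution operator $E(t,s)$ of $L$ has a non-negative kernel with a Gaussian upper bound \cite{Dan}. Thus $E(t,s)$ and its adjoint have norm at most $C$ on $L^\infty$, and at most $C(t-s)^{-d/4}$ from $L^2$ to $L^\infty$.
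\item[(F3)] The maximum $V_M$ is attained. The adjoint $p$ is bounded and non-negative, and the derivative of $\widehat J$ at $(m,0)$ in an admissible direction $(m',\sigma')$ is
\[
\int_{Q_T}\big[(up-2Bm)m'+(p-4B)\sigma'\big].
\]
In particular $m_M=\min\{M,u_Mp/2B\}$.
\end{enumerate}
Fact (F3) is obtained as in \cite{BLLZ}, using only the weak formulation: the sensitivity solves $\varphi_t-L\varphi=(m-2u)\varphi+um'+\sigma'$, and one tests this equation with $p$.

\begin{lem}\label{LemL2}
If $J(m)\ge0$, then $\|m\|_{L^2(Q_T)}+\|u\|_{L^2(Q_T)}+\sup_t\|u(t)\|_{1}\le C$, where $C$ depends only on $|\Omega|$, $T$, $B$ and an upper bound for $\|u_0\|_1$. This applies to every $m_M$, and $V_\infty<\infty$.
\end{lem}
\begin{proof}
Integrating \eqref{State} and using $mu\le(m^2+u^2)/2$ gives
\[
\int_\Omega u(t)+\frac12\int_0^t\!\!\int_\Omega u^2\le\int_\Omega u_0+\frac12\int_{Q_T}m^2 .
\]
Hence $B\|m\|_{L^2(Q_T)}^2\le\int_{Q_T}u\le C(1+\|m\|_{L^2(Q_T)})$, and the bounds follow. Finally $J(m_M)\ge J(0)\ge0$.
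\end{proof}

The next identity is a form of Arrow's sufficiency argument; see \cite{SS}.

\begin{lem}\label{LemId}
Let $p$ and $v$ be bounded, with $-p_t-L^*p=1-2g(p)v$ and $p(T)=0$. Let $u$ be a bounded solution of $u_t-Lu=u(m-u)$ on $(t_0,T)$, where $m$ is bounded and may change sign. Then
\[
\int_{t_0}^T\!\!\int_\Omega(u-Bm^2)=\int_\Omega p(t_0)u(t_0)+\int_{t_0}^T\!\!\int_\Omega\Big[g(p)v^2-g(p)(u-v)^2-B\Big(m-\frac{up}{2B}\Big)^2\Big].
\]
\end{lem}
\begin{proof}
We have $\frac d{dt}\int_\Omega pu=\int_\Omega[pu(m-u)-u+2g(p)vu]$. Integrate in time and use
$pu(m-u)-Bm^2=-g(p)u^2-B(m-up/2B)^2$.
\end{proof}

We now construct one colony. There is a smooth positive radial function $f$ on $\R^3$ and a constant $A\ge1$ such that
\begin{equation}\label{Profile}
\Delta f+\tfrac12y\cdot\nabla f+f+f^2=0,\qquad f(y)\le Ae^{-|y|^2/8}.
\end{equation}
Existence is due to Haraux and Weissler \cite{HW}; it holds because the exponent $2$ lies between $5/3$ and $5$. For the Gaussian decay see \cite{EK,PTW}. The function $H(y,s)=s^{-1}f(y/\sqrt s)$ solves $H_s=\Delta H+H^2$ and has mass $\|f\|_1\sqrt s$. Let $\Gamma(y,s)=(4\pi s)^{-3/2}e^{-|y|^2/4s}$.

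The large time behavior of solutions below such a threshold solution is studied in \cite{PQ}. We need bounds that are uniform up to the threshold.

\begin{lem}\label{LemF}
Let $0<r\le q<\|f\|_1\sqrt\tau$ and $r^2<\tau\le1$. There is a radial solution of $F_s=\Delta F+F^2$ on $\R^3\times[r^2,\tau]$ such that, with an absolute constant $C$,
\begin{gather}
0<F\le H,\qquad \int_{\R^3}F(\tau)=q,\qquad \int_{r^2}^\tau\!\int_{\R^3}F^2\le q,\qquad F(y,s)\le Cq\,\Gamma(y,8s),\label{Fb}\\
\int_{r^2}^\tau\!\int_{\R^3}\big(F^{1/2}+F^{-3/2}|\nabla F|^2\big)\le Cq^{1/2}\tau^{3/4}.\label{Fe}
\end{gather}
\end{lem}
\begin{proof}
For $\kappa\in[0,1]$, the solution with $F(r^2)=\kappa H(r^2)$ exists and stays below $H$. Its mass at time $\tau$ is continuous in $\kappa$. This mass vanishes for $\kappa=0$ and exceeds $q$ for $\kappa=1$. Choose $\kappa$ so that it equals $q$. Since $\frac d{ds}\int F=\int F^2$, the first three assertions in \eqref{Fb} hold, and $\int F(s)\le q$ for all $s$.

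If $s\ge2r^2$, then $F\le2A/s$ on $[s/2,s]$, and so $F(s)\le e^Ae^{(s/2)\Delta}F(s/2)\le Cqs^{-3/2}$. If $s\le2r^2$, the same bound follows from $F\le A/s$ and $r\le q$. Thus $F\le C\omega(s)$, where $\omega(s)=\min\{s^{-1},qs^{-3/2}\}$. Therefore
\[
F^2\le C\omega^{7/4}H^{1/4}\le C\omega^{7/4}s^{5/4}\,\Gamma(y,8s),\qquad \int_0^\infty\omega^{7/4}s^{5/4}\,ds=Cq .
\]
Also $F(r^2)\le Cr\,\Gamma(\cdot,8r^2)$. For $s'\le s$ we have $e^{(s-s')\Delta}\Gamma(\cdot,8s')=\Gamma(\cdot,s+7s')\le C\Gamma(\cdot,8s)$. Duhamel's formula now gives the last assertion in \eqref{Fb}.

It follows that $\int F(s)^{1/2}\le Cq^{1/2}s^{3/4}$. Moreover
\[
(\partial_s-\Delta)F^{1/2}=\tfrac14F^{-3/2}|\nabla F|^2+\tfrac12F^{3/2}.
\]
Integrating against a cutoff $\zeta(y/R)$ and letting $R\to\infty$ proves \eqref{Fe}.
\end{proof}

Each colony is started from the seed
\[
N(y,t)=r\,e^{t/r^2}e^{-|y|^2/8r^2},\qquad 0\le t\le t_r:=r^2\log(Ar^{-3}).
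\]
By \eqref{Profile} and a direct computation,
\begin{equation}\label{Seed}
N(t_r)\ge H(r^2),\qquad N_t-\Delta N=\frac1{r^2}\Big(\frac74-\frac{|y|^2}{16r^2}\Big)N\le\frac2{r^2}\one_{\{|y|<6r\}}N .
\end{equation}

Next we place colonies on a lattice. Fix $0<b_0<b_1$ and $\delta\in(0,1]$. Let $b\in[b_0,b_1]$, let $\ell$ be small, and let $0<r\le\ell^4$. Take $F$ from Lemma \ref{LemF} with $q=b\ell^3$ and $\tau=\delta\ell^2$, and put $t_*=t_r+\tau-r^2$. Let $y_j$ run through $\ell(\mathbb Z+\frac12)^3$, let $D=\bigcup_j\Ba(y_j,6r)$, and define
\begin{equation}\label{Array}
K(y,t)=\begin{cases}\sum_jN(y-y_j,t),&0\le t<t_r,\\[2pt] \sum_jF(y-y_j,\,t-t_r+r^2),&t_r\le t\le t_*.\end{cases}
\end{equation}
By local regularity the derivatives of $f$ and $F$ also have Gaussian decay, so these sums can be differentiated term by term. We write $\av{\cdot}$ for the mean over a period cell.

\begin{lem}\label{LemK}
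For $\ell$ small enough the following hold, with $C$ depending only on $b_1$.
\begin{enumerate}
\item[(i)] $K(0)\le Cr$, $\ K\le Cr^{-2}$, $\ K(t_r)\le K(t_r-)$, $\ K(t_*)\le C\delta^{-3/2}$, and $\av{K(t_*)}=b$.
\item[(ii)] On $(0,t_r)$ we have $K_t-\Delta K\le2r^{-2}\one_DK$, and
\[
\int_0^{t_r}\av{(K+r^{-2}\one_D)^2}\,dt\le C\ell^{-3}r\log(1/r).
\]
\item[(iii)] On $(t_r,t_*)$ the function $S=K_t-\Delta K$ satisfies $0\le S\le K^2\le S+CK$, and
\[
\int_{t_r}^{t_*}\av{K^2}\,dt\le b+C\ell^2,\qquad \int_{t_r}^{t_*}t\,\av{K^2}\,dt\le C\ell^4 .
\]
\item[(iv)] $\int_0^{t_*}\av{K^{1/2}+K^{-3/2}|\nabla K|^2}\,dt\le C(\delta^{3/4}+\ell)$.
\end{enumerate}
\end{lem}
\begin{proof}
Note that $t_r\le Cr^2\log(1/r)\le C\ell^4$. Write $K_j$ for the terms in \eqref{Array}. Let $t\ge t_r$, $s=t-t_r+r^2\le\ell^2$, and let $y_{j_0}$ be a lattice point nearest to $y$. By \eqref{Fb},
\begin{equation}\label{Far}
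\sum_{j\ne j_0}K_j(y,t)\le Cb\,(\ell^2/s)^{3/2}e^{-c\ell^2/s}\le C .
\end{equation}
Part (i) follows from \eqref{Fb}, \eqref{Seed} and \eqref{Far}.

The differential inequality in (ii) is \eqref{Seed}. For $t<t_r$ the function $K+r^{-2}\one_D$ is at most $Cr^{-2}$ and has mean at most $Cr\ell^{-3}$. This gives the integral bound.

In (iii) we have $S=\sum_jK_j^2$, so $0\le K^2-S\le2K\sum_{j\ne j_0}K_j\le CK$. Also $\av K\le b$ and $\av S=\ell^{-3}\int F(s)^2$. The first integral bound follows from \eqref{Fb}. Since $\int F(s)^2\le Cq^2s^{-3/2}$ and $t\le s+t_r$,
\[
\int_{t_r}^{t_*}t\,\av{K^2}\,dt\le C\ell^{-3}q^2\tau^{1/2}+bt_r+Ct_*^2\le C\ell^4 .
\]

For (iv), the Cauchy--Schwarz inequality gives $|\nabla K|^2/K\le\sum_j|\nabla K_j|^2/K_j$. Hence the integrand is at most $\sum_j(K_j^{1/2}+K_j^{-3/2}|\nabla K_j|^2)$. By \eqref{Fe}, the interval $(t_r,t_*)$ contributes at most $C\delta^{3/4}$. Since $\int_{\R^3}(N^{1/2}+N^{-3/2}|\nabla N|^2)\le C$, the interval $(0,t_r)$ contributes at most $C\ell^{-3}t_r\le C\ell$.
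\end{proof}

For $t_0<T$ and bounded $v\ge0$, let $W(t_0,v)$ be the supremum of $\int_{t_0}^T\int_\Omega(u-Bm^2)$ over all controls, with $u(t_0)=v$. Thus $V_\infty=W(0,u_0)$. Suppose that $\underline u\ge0$ is a bounded subsolution for a control $m$ on $[t_0,t']$, with $\underline u(t_0)\le v$ and possibly with finitely many downward jumps in time. Comparison and concatenation of controls give
\begin{equation}\label{DPP}
W(t_0,v)\ge\int_{t_0}^{t'}\!\!\int_\Omega(\underline u-Bm^2)+W(t',\underline u(t')).
\end{equation}

\begin{lem}\label{LemLsc}
If $t_n\ge t_0$, $t_n\to t_0$, $v_n\ge0$ and $v_n\to v$ weakly-$*$ in $L^\infty(\Omega)$, then $\liminf W(t_n,v_n)\ge W(t_0,v)$.
\end{lem}
\begin{proof}
Fix a control $m$, and let $u_n$ be its state starting from $(t_n,v_n)$. The $u_n$ are uniformly bounded. They are bounded in $L^2(t_n,T;H^1)$, with time derivatives bounded in $L^2(t_n,T;(H^1)^*)$. By the Aubin--Lions lemma a subsequence converges almost everywhere. Passing to the limit in the weak formulation shows that the limit is the state starting from $(t_0,v)$. So the benefits of $m$ converge, and we take the supremum over $m$.
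\end{proof}

The last lemma says that, for $d\ge3$, any release of individuals can be imitated with resources alone.

\begin{lem}\label{LemJump}
Let $d\ge3$ and $0\le t_0<T$. Let $v\in L^\infty(\Omega)$ have a positive lower bound on each compact subset of $\Omega$, and let $0\le\phi\in L^\infty(\Omega)$. Then
\[
W(t_0,v)\ge W(t_0,v+\phi)-4B\int_\Omega\phi .
\]
\end{lem}
\begin{proof}
We may take $t_0=0$. Fix $b>0$, an open cube $P\Subset\Omega$ with sides parallel to the axes, and $\chi=\eta^8$ with $\eta\in C_c^\infty(P)$ and $0\le\eta\le1$. Write $x=(y,x')\in\R^3\times\R^{d-3}$. Take $K$ from Lemma \ref{LemK} with $r=\ell^4$, regarded as a function of $x$ that does not depend on $x'$. The constants below are independent of $\ell$ and $\delta$.

Let $\tilde v(t)=E(t,0)v$. Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le v$ and $\zeta>0$ on $\overline P$. Since $L\zeta$ is bounded, (F2) gives $\tilde v(t)\ge E(t,0)\zeta\ge\zeta-Ct$. So $\tilde v\ge c_0>0$ on $P$ for small $t$. Put
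\[
\underline u=(1-\ell)\tilde v+\chi K\qquad\text{on }\Omega\times[0,t_*].
\]
For small $\ell$ we have $\underline u(0)\le v$, because $K(0)\le C\ell^4$. The jump of $\underline u$ at $t_r$ is downward. At other times,
\[
\underline u_t-L\underline u=\chi(K_t-\Delta K)+\mathcal E,\qquad
\mathcal E=-2\nabla\chi\cdot\nabla K-K\Delta\chi+\nabla\cdot(\chi K\vec h).
\]
Here $|\mathcal E|\le C\chi^{3/4}(K+|\nabla K|)$. On $P$ we have $\underline u\ge c_0/2+\chi K\ge c(\chi K)^{3/4}$, and therefore
\begin{equation}\label{Err}
(\mathcal E/\underline u)^2\le C\big(K^{1/2}+K^{-3/2}|\nabla K|^2\big)\quad\text{on }P.
\end{equation}

Let $\alpha=2r^{-2}\one_D$ for $t<t_r$ and $\alpha=K$ for $t>t_r$. Then $K_t-\Delta K\le\alpha K$, so $\underline u$ is a subsolution for the control
\[
m=\underline u+\one_P\big(\alpha+|\mathcal E|/\underline u\big)\le C+\one_P\big(K+\alpha+|\mathcal E|/\underline u\big).
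\]
A non-negative $\ell$-periodic function $G(y)$ satisfies $\int_PG\le(|P|+C\ell)\av G$. Hence \eqref{Err} and Lemma \ref{LemK}(ii)--(iv) give
\[
\limsup_{\ell\to0}\|m\|_{L^2(\Omega\times(0,t_*))}\le2(b|P|)^{1/2}+C\delta^{3/8}.
\]
For fixed $\delta$, Lemma \ref{LemK}(i) shows that $\underline u(t_*)\to v+b\chi$ weakly-$*$ in $L^\infty$ as $\ell\to0$. By \eqref{DPP} and Lemma \ref{LemLsc},
\[
W(0,v)\ge W(0,v+b\chi)-B\big(2(b|P|)^{1/2}+C\delta^{3/8}\big)^2 .
\]
Let $\delta\to0$, and then let $\chi\to\one_P$ using Lemma \ref{LemLsc}. This proves the claim for $\phi=b\one_P$. Iteration proves it for finite sums of such functions. A general $\phi$ is a bounded almost everywhere limit of these sums, and Lemma \ref{LemLsc} applies again.
\end{proof}

\section{The proof of the main results}

\begin{proof}[Proof of Theorem \ref{Thm1}]
Let $m=m_M$, with state $u$ and adjoint $p$. All constants are independent of $M$. We use the usual two-dimensional estimate for a bilinear control (compare \cite{BGPR}): for $d\le2$,
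\[
\int_\Omega mz^2\le\|m\|_2\|z\|_4^2\le C\|m\|_2\|z\|_2\|z\|_{H^1}.
\]
Test \eqref{State} with $u^5$ and \eqref{Adjoint} with $p^5$, and apply this estimate with $z=u^3$ and $z=p^3$. After absorbing the gradient terms we obtain
\[
\frac d{dt}\|u\|_6^6\le C(1+\|m\|_2^2)\|u\|_6^6,\qquad
-\frac d{dt}\|p\|_6^6\le C(1+\|m\|_2^2)(1+\|p\|_6^6).
\]
Lemma \ref{LemL2} and Gronwall's inequality give $\sup_t\|u\|_6\le C\|u_0\|_6$ and $\sup_t\|p\|_6\le C$. The constants are uniform for $\|u_0\|_\infty\le1$, which proves the last assertion.

Since $m\le up/2B$, the products $mu$ and $mp$ are bounded in $L^\infty(0,T;L^2)$. We have $u_t-Lu\le mu$ and $-p_t-L^*p\le1+mp$. By Duhamel's formula and (F2), $u$ and $p$ are bounded independently of $M$, and so is $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
(i) Clearly $V_\infty\le\widehat V$. For the converse it suffices, by approximation, to prove $\widehat J(m,\sigma)\le V_\infty$ when $0\le\sigma\in C_c^\infty(Q_T)$. Let $u$ be the state of $(m,\sigma)$. Put $T_k=kT/n$ and
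\[
\rho_n(t)=\int_{T_{k-1}}^t\sigma\,ds\quad(T_{k-1}\le t<T_k),\qquad \phi_k=\rho_n(T_k-).
\]
Let $u_n$ start from $u_0$, solve \eqref{State} with control $m$ between the times $T_k$, and jump by $\phi_k$ at $T_k$ for $1\le k<n$. By (F1), Lemma \ref{LemJump} applies to $v=u_n(T_k-)$. Using it alternately with \eqref{DPP}, we find
\[
V_\infty\ge\int_{Q_T}(u_n-Bm^2-4B\sigma).
\]
By (F2) the $u_n$ are uniformly bounded. The function $u_n+\rho_n$ is continuous in time. It solves \eqref{Stock} up to an error $O(1/n)$ in $L^\infty$, because $\rho_n$ and $L\rho_n$ are $O(1/n)$. Gronwall's inequality gives $u_n\to u$ uniformly. Hence $V_\infty=\widehat V$.

Next we claim that, for numbers $u\ge0$ and $S\in\R$,
\begin{equation}\label{Lam}
\Lambda(u,S)=\min\{Bm^2+4B\sigma:\ m,\sigma\ge0,\ u(m-u)+\sigma\ge S\}.
\end{equation}
For $0\le p\le4B$ the constraint implies $pS+g(p)u^2\le Bm^2+4B\sigma$. Equality holds for
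\[
(m,\sigma,p)=\begin{cases}(0,0,0),&S\le-u^2,\\ \big(u+S/u,\,0,\,2B(1+S/u^2)\big),&|S|<u^2,\\ (2u,\,S-u^2,\,4B),&S\ge u^2.\end{cases}
\]
This proves \eqref{Lam}, which shows that $\widehat V$ is at most the supremum in \eqref{Relax}. Conversely, for an admissible pair $(u,S)$ these formulas define bounded $m$ and $\sigma$ for which $u$ is a subsolution of \eqref{Stock}. So $\widehat J(m,\sigma)\ge\int_{Q_T}[u-\Lambda(u,S)]$, and \eqref{Relax} follows. Concavity in $u_0$ holds because the constraints are linear and $\Lambda$ is convex.

(ii) If $J(m)=V_\infty$, then $(m,0)$ maximizes $\widehat J$ by (i). So (F3) gives $m=up/2B$ and $p\le4B$. Conversely, these two conditions imply $(m-2u)p=-2g(p)u$ and $g(p)\ge0$. Lemma \ref{LemId}, with $v$ equal to the state of $m$, then shows that no control does better than $m$.

If $V_\infty$ is not attained, then $V_M<V_\infty$ for all $M$. If $\|m_M\|_\infty\le M'$ along a sequence $M\to\infty$, then $V_{M'}=V_\infty$, a contradiction.

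(iii) Choose $\tau\in(0,T)$ with $T-\tau/2>4B$. Consider \eqref{Stock} with zero initial value, $m=0$ and $\sigma=\varepsilon\one_{\{t<\tau\}}$. Its solution is $O(\varepsilon)$ by (F2), so its mass at time $t$ is $\varepsilon|\Omega|\min\{t,\tau\}-O(\varepsilon^2)$. By comparison, for every $u_0$,
\begin{equation}\label{Pos}
\widehat V\ge\varepsilon\tau|\Omega|\,(T-\tau/2-4B)-C\varepsilon^2=:c,
\end{equation}
and $c>0$ for a fixed small $\varepsilon$.

Suppose that a bounded control attains $V_\infty$. By (ii) it satisfies $m\le2u$, so $u_t-Lu\le u^2$ and
\[
\|u(t)\|_\infty\le C\|u_0\|_\infty+C\int_0^t\|u(s)\|_\infty^2\,ds .
\]
For small $\|u_0\|_\infty$ this yields $u\le2C\|u_0\|_\infty$ in $Q_T$. Then $V_\infty\le2C|Q_T|\,\|u_0\|_\infty<c$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm3}]
Put $\gamma=\bar p/2B-1$. Using $4Ba_*=\tanh^2\beta$, one checks from \eqref{Explicit} that
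\begin{equation}\label{ODE}
-\bar p'=\frac{\cosh\xi}{\cosh\beta}=1-2g(\bar p)\bar u,\qquad
\bar u'=\gamma\bar u^2=\bar u(\bar m-\bar u),\qquad g(\bar p)\bar u^2=\bar u-a_* .
\end{equation}
Moreover $0\le\bar p\le4B=\bar p(0)$, $\bar p(T)=0$, $\bar u\ge a_*=\bar u(0)$, and $g(\bar p(t))\sim t$ as $t\to0$. A primitive of $\sinh\beta/(\cosh\beta+\cosh\xi)$ is $\log\cosh\frac{\xi+\beta}2-\log\cosh\frac{\xi-\beta}2$, so $\int_0^T\bar u\,dt=2\log\cosh\beta$.

Let $\mathcal V(a)$ denote the right side of \eqref{Formula}. Lemma \ref{LemId} with $(p,v)=(\bar p,\bar u)$ gives, for every control $m$,
\begin{equation}\label{Gap}
\mathcal V(a)-J(m)=\int_{Q_T}\Big[B\Big(m-\frac{u\bar p}{2B}\Big)^2+g(\bar p)(u-\bar u)^2\Big]\ge0 .
\end{equation}
For the initial value $a_*$ and the control $\bar m$ the right side vanishes, so $W(0,a_*)=\mathcal V(a_*)$. Lemma \ref{LemJump} gives $V_\infty\ge\mathcal V(a_*)-4B(a_*-a)|\Omega|=\mathcal V(a)$. This proves \eqref{Formula}.

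For $m=m_M$ the right side of \eqref{Gap} tends to zero. This gives the convergence of $u_M$. Since $\bar p^2\le C_\varepsilon g(\bar p)$ on $(\varepsilon,T)$, it also gives $m_M\to\bar m$ in $L^2(\Omega\times(\varepsilon,T))$.

By Lemma \ref{LemL2} the measures $m_M^2\,dxdt$ are bounded. Every limit point has the form $\bar m^2dxdt+\pi\otimes\delta_{\{t=0\}}$, with a measure $\pi\ge0$ on $\overline\Omega$. Along a further subsequence, $u_M(t)\to\bar u(t)$ in $L^2(\Omega)$ for almost every $t$. Let $\phi\in C_c^\infty(\Omega)$ or $\phi\equiv1$. By \eqref{Square},
\[
\int_\Omega(u_M(t)-a)\phi=\int_0^t\!\!\int_\Omega\Big[u_M\Delta\phi+\tfrac14m_M^2\phi-\tfrac14(m_M-2u_M)^2\phi\Big].
\]
On $(0,t)$ we have $|m_M-2u_M|\le|m_M-u_M\bar p/2B|+Ctu_M$. Letting $M\to\infty$, we get $(\bar u(t)-a)\int\phi=\frac14\int\phi\,d\pi+O(t)$ for almost every $t$. Letting $t\to0$ shows that $\pi=4(a_*-a)\,dx$.
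\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm4}: the upper bound]
Let $\Omega=(0,\lambda)^3$ and $r=C_1M^{-1/2}$, where $C_1$ will be fixed below. Choose $\ell$ so that $\lambda/\ell$ is an integer and $\ell^7$ is within a factor $2$ of $r\log(1/r)$. For large $M$ we have $r\le\ell^4$. It suffices to find a control $m\le M$ with $J(m)\ge V_\infty-C\ell^4$.

Use Lemma \ref{LemK} with $\delta=1$. Since $K(0)$ and $t_*$ do not depend on $b$, we may set
\[
a'=a-\|K(0)\|_\infty=a-O(r),\qquad b=\bar u(t_*)-a'=a_*-a+o(1).
\]
By reflection symmetry, $K$ satisfies the Neumann condition on $\partial\Omega$.

\emph{Step 1: seeding.} On $(0,t_r)$ take $m=a'+K+2r^{-2}\one_D$. Then $a'+K$ is a subsolution, so the state at time $t_r$ is at least $a'+K(t_r)$. By Lemma \ref{LemK}(ii), the cost on this interval is at most $C\ell^{-3}r\log(1/r)\le C\ell^4$.

\emph{Step 2: an approximate state.} For $t\ge t_*$ let $Z=e^{(t-t_*)\Delta}(K(t_*)-b)$. Its initial value is bounded, $\ell$-periodic and of mean zero. Hence $|Z|\le Ce^{-(t-t_*)/\ell^2}$, and also $Z\ge-b$. Define
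\[
(Y,\tilde\gamma)=(a'+K,\,1)\ \text{ on }[t_r,t_*],\qquad (Y,\tilde\gamma)=(\bar u+Z,\,\gamma)\ \text{ on }(t_*,T].
\]
Then $Y$ is continuous in time, and $a/2\le Y\le Cr^{-2}$ for large $M$. By Lemma \ref{LemK}(iii), $\int_{t_r}^T\int_\Omega Y^2\le C$.

Let $w$ solve the Neumann problem
\[
w_t-\Delta w=\mathcal R:=\tilde\gamma Y^2-(Y_t-\Delta Y),\qquad w(t_r)=0 .
\]
On $(t_r,t_*)$, Lemma \ref{LemK}(iii) gives $0\le\mathcal R\le CY$ and $Y_t-\Delta Y\ge0$. Comparison yields $0\le w\le C(t-t_r)Y$ there. In particular $w(t_*)\le C\ell^2$, since $Y(t_*)\le C$. On $(t_*,T)$, \eqref{ODE} gives $\mathcal R=\gamma(2\bar uZ+Z^2)$, so $\int_{t_*}^T\|\mathcal R\|_\infty\,dt\le C\ell^2$. Thus
\[
|w|\le C\ell^2Y\qquad\text{on }\Omega\times[t_r,T].
\]

\emph{Step 3: the control.} Put $v=Y+w$ and $\tilde m=v+\tilde\gamma Y^2/v$. Then $v_t-\Delta v=v(\tilde m-v)$, and
\[
\tilde m-\frac{v\bar p}{2B}=\tilde\gamma\,\frac{Y^2-v^2}{v}+(\tilde\gamma-\gamma)v=O(\ell^2Y).
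\]
The integral of the square of this expression is $O(\ell^4)$. Since $g(\bar p)\le Ct$, Lemma \ref{LemK}(iii) also gives
\[
\int_{t_r}^T\!\!\int_\Omega g(\bar p)(v-\bar u)^2\le C\int_{t_r}^{t_*}t\,\av{1+K^2}\,dt+C\int_{t_*}^Tt\,\big(e^{-2(t-t_*)/\ell^2}+\ell^4\big)\,dt\le C\ell^4 .
\]
Apply Lemma \ref{LemId} on $(t_r,T)$ to the solution $v$, with the reference pair $(\bar p,\bar u)$. Since $v(t_r)\ge a-Cr$ and $r+t_r\le C\ell^4$, we obtain
\[
\int_{t_r}^T\!\!\int_\Omega(v-B\tilde m^2)\ge V_\infty-C\ell^4 .
\]
Take $m=\max\{\tilde m,0\}$ on $(t_r,T)$. Its state is at least $v$, so together with Step 1 we have $J(m)\ge V_\infty-C\ell^4$. Finally $m\le C'r^{-2}$ on $Q_T$, where $C'$ does not depend on $C_1$ once $M$ is large. The choice $C_1^2=C'$ gives $m\le M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm4}: the lower bound]
Let $m=m_M$, $u=u_M$ and $\ell=(M^{-1/2}\log M)^{1/7}$. Suppose that
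\begin{equation}\label{Contra}
V_\infty-V_M\le\theta\ell^4 .
\end{equation}
We reach a contradiction for a small fixed $\theta$ and all large $M$. Let $I=(0,\delta\ell^2)$, where $\delta\in(0,1)$ will be chosen later. The constants below do not depend on $\theta$, $\delta$ or $M$.

\emph{Step 1: a ball with little waste.} Put $e=\max\{m-2u,0\}$. Then $e\le M$, $e\le|m-u\bar p/2B|$ and $m-u\le e+u$. The domain contains at least $c\ell^{-3}$ disjoint balls of radius $3\ell$. By Lemma \ref{LemL2}, \eqref{Gap}, \eqref{Contra} and Chebyshev's inequality, one of them, say $\Ba=\Ba(0,3\ell)$, satisfies
\begin{equation}\label{Good}
\int_I\!\int_{\Ba}u^2\le C\ell^3,\qquad \int_I\!\int_{\Ba}u\le C\delta\ell^5,\qquad
\int_I\!\int_{\Ba}\big[e^2+t(u-\bar u)^2\big]\le C\theta\ell^7 .
\end{equation}

Push the measure $u^2\,dxdt$ on $\Ba\times I$ forward under $(x,t)\mapsto|x|$. By the weak type bound for the one-dimensional maximal function, there is $R\in(\ell,2\ell)$ such that every interval $[R-s,R+s]$ has measure at most $C\ell^2s$. For $|x|<R$ put
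\[
\rho(x)=R-|x|,\qquad D_x=\Ba(x,\rho(x)/2),\qquad D'_x=\Ba(x,\rho(x)/4).
\]
The choice of $R$ gives
\begin{equation}\label{Slice}
\int_I\!\int_{D_x}u^2\le C\ell^2\rho(x)\qquad\text{for all }|x|<R .
\end{equation}

\emph{Step 2: no colony forms in this ball.} Define
\[
\Phi(t)=\sup_{0\le s\le t}\ \sup_{|x|<R}\ \rho(x)\int_{D'_x}u(s)^2 .
\]
This function is continuous by (F1), and $\Phi(0)\le C\ell^4$. Each $D_x$ is covered by a bounded number of balls $D'_{\tilde x}$ with $\tilde x\in D_x$, and $\rho(\tilde x)\ge\rho(x)/2$ for such $\tilde x$. So $\int_{D_x}u(s)^2\le C\Phi(t)/\rho(x)$ for $s\le t$. With \eqref{Slice} this gives
\begin{equation}\label{Four}
\int_0^t\|u(s)\|_{L^2(D_x)}^4\,ds\le C\ell^2\Phi(t),\qquad t\in I .
\end{equation}

Fix $x$ and write $\rho=\rho(x)$. Let $\zeta\in C_c^\infty(D_x)$ satisfy $0\le\zeta\le1$, $\zeta=1$ on $D'_x$ and $|\nabla\zeta|\le C/\rho$. Put $z=\zeta u$. Testing \eqref{State} with $\zeta^2u$ gives
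\[
\frac12\frac d{dt}\|z\|_2^2+\|\nabla z\|_2^2\le\frac C{\rho^2}\int_{D_x}u^2+\int(e+u)z^2 .
\]
In dimension three $\|z\|_4^2\le C\|z\|_2^{1/2}\|\nabla z\|_2^{3/2}$. So, for any function $G\ge0$,
\[
\int Gz^2\le\tfrac14\|\nabla z\|_2^2+C\|G\|_{L^2(D_x)}^4\|z\|_2^2 .
\]
We apply this with $G=u$ and $G=e$. For $e$ we also have $\int ez^2\le M\|z\|_2^2$, and the smaller of two coefficients is at most their geometric mean. Hence
\begin{equation}\label{Energy}
\frac d{dt}\|z\|_2^2+\|\nabla z\|_2^2\le\frac C{\rho^2}\int_{D_x}u^2+C\Big(M^{1/2}\|e\|_{L^2(D_x)}^2+\|u\|_{L^2(D_x)}^4\Big)\|z\|_2^2 .
\end{equation}

By \eqref{Good} and \eqref{Four}, the integral over $(0,t)$ of the coefficient of $\|z\|_2^2$ is at most $C_2\theta\log M+C\ell^2\Phi(t)$. Require $C_2\theta\le1/30$, so that $M^{C_2\theta}\le\ell^{-1/2}$ for large $M$. As long as $\Phi(t)\le1$, Gronwall's inequality and \eqref{Slice} give
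\begin{equation}\label{Gron}
\sup_{s\le t}\|z(s)\|_2^2+\int_0^t\|\nabla z\|_2^2\,ds\le C\ell^{-1/2}\big(\rho^3+\ell^2/\rho\big).
\end{equation}
Multiplying by $\rho$ and taking the supremum over $x$, we get $\Phi(t)\le C\ell^{3/2}$. This is less than $1$ for large $M$. By continuity, \eqref{Gron} holds on all of $I$.

Now take $x=0$, so that $\rho=R\in(\ell,2\ell)$. The right side of \eqref{Gron} is at most $C\ell^{1/2}$. The inequality $\|z\|_{10/3}^{10/3}\le C\|z\|_2^{4/3}\|\nabla z\|_2^2$ gives $\int_I\int z^{10/3}\le C\ell^{5/6}$. By H\"older's inequality and \eqref{Good},
\begin{equation}\label{Small}
\int_I\!\int_{\Ba(0,\ell/4)}u^2\le\Big(\int_I\!\int_{\Ba}u\Big)^{4/7}\Big(\int_I\!\int z^{10/3}\Big)^{3/7}\le C\ell^{45/14}=o(\ell^3).
\end{equation}

\emph{Step 3: the density stays too low.} Fix $0\le\phi_1\in C_c^\infty(\Ba(0,1/4))$ with integral one, and let $\phi(x)=\ell^{-3}\phi_1(x/\ell)$. Test $u_t-\Delta u\le eu+u^2$ with $\phi$. By \eqref{Good} and \eqref{Small}, uniformly for $t\in I$,
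\[
\int u(t)\phi\le a+C\ell^{-5}\int_I\!\int_{\Ba}u+C\ell^{-3}\int_I\!\int_{\Ba(0,\ell/4)}(e^2+u^2)\le a+C\delta+o(1).
\]
Fix $\delta$ so small that the right side is at most $(a+a_*)/2$ for large $M$. Since $\bar u\ge a_*$, the Cauchy--Schwarz inequality gives $\int_{\Ba}(u-\bar u)^2\ge c\ell^3$ for every $t\in I$. Therefore
\[
\int_I\!\int_{\Ba}t\,(u-\bar u)^2\ge c\,\delta^2\ell^7 .
\]
This contradicts \eqref{Good} when $\theta$ is small enough. Since $\ell^4=M^{-2/7}(\log M)^{4/7}$, the proof is complete.
\end{proof}

\section{An example and remarks}

\textbf{The effect of the maximum resource.} Take $T=1$ and $B=0.1$, the values used in most simulations of \cite{BLLZ}. Then $T>4B$, $\beta\approx2.464$ and $a_*\approx2.43$. Let $\vec h=0$ and $u_0\equiv1$. On an interval or in a planar habitat, raising $M$ eventually changes nothing, by Theorem \ref{Thm1}. In a three-dimensional habitat the benefit increases to $V_\infty\approx1.53\,|\Omega|$ without reaching it. In the limit, the amount $4B(a_*-1)|\Omega|\approx0.57\,|\Omega|$ is spent at the initial instant, and the density jumps from $1$ to $a_*$.

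\medskip\noindent
\textbf{The effect of the dimension.} The estimate \eqref{Pos} holds in every dimension. Together with Theorem \ref{Thm1}, it gives $V_\infty<\widehat V$ when $d\le2$, $T>4B$ and $\|u_0\|_\infty$ is small. So the condition $d\ge3$ in Theorem \ref{Thm2} cannot be dropped. We have not determined the order of $V_\infty-V_M$ for $d\ge4$, and the upper bound in Theorem \ref{Thm4} is proved only for a cube.

\end{document}
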